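# SVD-Tensors Can Be Strictly Easier to Recover Than General Low-Rank Tensors When the Dimensions Are Unequal

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Wang and Xiong proved a smaller error bound for the quantized recovery of tensors with a singular value decomposition (SVD-tensors) than for general tensors of the same CP rank. We ask whether the recovery problem itself is easier. We fix the order $W\ge3$ and the rank $r$, let the dimensions grow proportionally, and study the leading constant of the minimax squared error. The measurements are either unquantized with Gaussian noise, or quantized by a known rule and randomly subsampled. In the quantized case the entries must be bounded by a small $\alpha$, and the constants hold up to a factor $1+O(\sqrt\alpha)$. We determine the constant for SVD-tensors at all aspect ratios, and show that the constant for general tensors is at most twice as large. We then prove a strict gap for tensors of size $\rho n\times n\times n$ with $\rho\ge8$ and $r\ge3\rho$. There the constant for SVD-tensors is given by the parameter count, while the constant for CP rank $r$ is larger. The hard instances come from Schönhage's identity in fast matrix multiplication. They attain the exact limiting gap per unit of rank as $r$ and then $\rho$ tend to infinity.**

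***Index Terms*—tensor recovery, quantization, minimax risk, tensor singular value decomposition, CP rank, border rank**

## I. Introduction

Wang, Wang and Xiong [1] study the recovery of a bounded low-rank tensor from noisy quantized entries. For a fixed order $W$, they bound the squared Frobenius error by $O(r^{W-1}\sum_w n_w)$ at CP rank $r$. For SVD-tensors, whose factors are orthonormal, the bound improves to $O(r\sum_w n_w)$. They conclude that SVD-tensors can reach a lower error.

Two upper bounds do not show that one problem is easier than the other. Both classes have $r\sum_w n_w-O(1)$ parameters at fixed rank, which suggests that they are equally hard. We show that this can fail when one dimension is much longer than the others.

A strong component of the signal can be estimated, and its error is its number of parameters. A weak component can be undetectable, and then its error is its whole energy, which may exceed its number of parameters. Each term of an SVD-tensor is strong in all modes or weak in all modes. A general tensor can have almost all its directions strong in one mode and almost all of them undetectable in two others. To do so within CP rank $r$, it must use each rank-one term for both purposes. An identity of Schönhage [2] makes this possible.

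*a) Contributions:* The following results hold in the fixed-rank setting of Section II, with a small entry bound in the quantized case.

- We find the minimax constant of SVD-tensors at every aspect ratio.
- We give an upper bound for general tensors. It is sharp for multilinear rank $r$ as $r\to\infty$.
- We prove that CP rank $r$ is strictly harder than SVD rank $r$ for an explicit range of unequal dimensions, and we compute the limiting gap.

*b) Related Work:* Error rates are known for binary and ordinal tensors [1], [3]–[5], for multilinear rank under Gaussian noise [6], and for SVD-tensors [7]. They hold up to constant factors at best, so they cannot detect the gap studied here. Exact constants are known for matrix denoising by singular value thresholding [8].

For a fixed prior, the limiting mutual information is known at rank one [9], [10] and at finite rank [11], [12]. The function $\Lambda$ below is the rank-one threshold from that literature. Our starting point is the formula of Chen, Mourrat and Xia [11]. The new steps are to bound its error over all cores, to handle unknown and unbounded cores, and to find hard cores of small CP rank. The principle that a channel acts through its Fisher information comes from [13], [14]. We have found no earlier separation between the two classes of [1] at fixed rank.

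*c) Preliminaries and Notations:* We write $\mathbf X_{(w)}$ for the mode-$w$ matricization of $\mathcal X$, $\circ$ for the outer product, and $\oplus$ for the block-diagonal sum. The norm $\|\cdot\|$ is the Frobenius norm, and $|x|=\sum_w x_w$ for a nonnegative vector $x$.

The CP rank is the least number of outer products with sum $\mathcal X$. An SVD-tensor has the form $\sum_j\zeta_j v_{1j}\circ\cdots\circ v_{Wj}$, where $\zeta_1\ge\zeta_2\ge\cdots\ge0$ and the vectors in each mode are orthonormal. A tensor $\mathcal H$ is *balanced* if every $\mathbf H_{(w)}\mathbf H_{(w)}^T$ is a positive multiple of the identity.

## II. Problem Formulation

Fix $W\ge3$, $r\ge1$ and $\alpha>0$. Let $n\to\infty$ with $n_w/n\to\kappa_w\in(0,\infty)$, and put $N=n_1\cdots n_W$. Among the $n_1\times\cdots\times n_W$ tensors with $\|\mathcal X\|_\infty\le\alpha$, consider the classes
$$\mathcal S_{fsvd}\subset\mathcal S_f\subset\mathcal S_{ml}.$$
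The first two are those of [1]: the SVD-tensors of rank at most $r$, and the tensors of CP rank at most $r$. The third requires only that every $\mathbf X_{(w)}$ have rank at most $r$.

The entries of $\mathcal X^*$ receive independent noise with known distribution function $\Phi$. They are then quantized with known boundaries $-\infty=\omega_0<\cdots<\omega_K=\infty$. Thus $\mathcal Q_i=l$ with probability $f_l(\mathcal X_i^*)$, where
$$f_l(x)=\Phi(\omega_l-x)-\Phi(\omega_{l-1}-x).$$
We assume that every $f_l$ is positive and $C^2$ near zero, and that $J=\sum_l\dot f_l(0)^2/f_l(0)>0$. The probit and logistic models satisfy these assumptions. Each entry is observed independently with probability $p\le1$, where $pN/(n\log^Wn)\to\infty$.

Let $\overline R(\mathcal S)$ and $\underline R(\mathcal S)$ be the upper and lower limits of
$$\frac{pJ}{n}\,\inf_{\hat{\mathcal X}}\sup_{\mathcal X^*\in\mathcal S}\mathbb E\|\hat{\mathcal X}-\mathcal X^*\|^2 .$$
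Our results contain an error term $\eta$ and hold in two models.

- *Quantized:* $\alpha\le\alpha_0$ and $\eta=C_0\sqrt\alpha<1$, where $\alpha_0,C_0>0$ depend only on $f_1,\dots,f_K$.
- *Unquantized:* all entries are observed with independent $N(0,\sigma^2)$ noise. Here $p=1$, $J=\sigma^{-2}$, $\alpha$ is arbitrary, and $\eta=0$.

We address two questions. (P1): What is the minimax constant of SVD-tensors? (P2): Can it be smaller than that of general tensors of the same CP rank?

## III. Theoretical Analysis

For $q\in(0,1)^W$ and $x\in[0,\infty)^W$, define
$$\phi(t)=-t-\log(1-t),\qquad g_w(q)=\frac{\phi(q_w)}{q_1\cdots q_W},\qquad \Lambda(x)=\inf_q\sum_wx_wg_w(q).$$
The function $\Lambda$ is concave, nondecreasing and homogeneous of degree one. It is upper semicontinuous on a polyhedral cone, hence continuous. Our two constants are
$$\Gamma=\inf_q\sum_w\kappa_w\max\{1,g_w(q)\},\qquad \Gamma_{svd}=\max\{|\kappa|,\Lambda(\kappa)\}.\tag{1}$$
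Each $g_w$ is convex in $(\log q_1,\dots,\log q_W)$, so the minimax theorem gives
$$\Gamma=|\kappa|+\max_{0\le x\le\kappa}\{\Lambda(x)-|x|\}.\tag{2}$$

We will also use
$$\phi(t)\ge\tfrac{64}{45}t^3,\qquad \Lambda(1,\dots,1)\ge\tfrac{64}{45}W.\tag{3}$$
The difference in the first inequality vanishes at zero. Its only interior local minimum is at $5/8$, with value $\log(8/3)-35/36>0$. The second inequality follows from the first and $\sum_wq_w^3\ge W\prod_wq_w$. By (2) and (3), $\Gamma>|\kappa|$.

### A. Main Theoretical Results

*a) General Tensor:*

**Theorem 1:** In the setting of Section II,
$$\overline R(\mathcal S_f)\le\overline R(\mathcal S_{ml})\le(1+\eta)\,r\Gamma .$$
Moreover, $\liminf_{r\to\infty}\underline R(\mathcal S_{ml})/r\ge(1-\eta)\Gamma$.

*b) SVD-Tensor:*

**Theorem 2:** In the setting of Section II,
$$(1-\eta)\,r\Gamma_{svd}\le\underline R(\mathcal S_{fsvd})\le\overline R(\mathcal S_{fsvd})\le(1+\eta)\,r\Gamma_{svd}.$$

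*c) Analysis:* We have $\Gamma\le|\kappa|+\Lambda(\kappa)\le2\Gamma_{svd}$. Up to $\eta$, orthogonality therefore saves at most a factor of two, whereas the squared bounds in [1] differ by $r^{W-2}$.

If a minimizer $q$ in the definition of $\Lambda(\kappa)$ has $g_w(q)\ge1$ for all $w$, then $\Gamma=\Gamma_{svd}$ and the constants of the three classes coincide. This happens for equal dimensions, by symmetry and (3). A gap requires unequal dimensions.

*d) Fundamental limitation for general tensors:*

**Theorem 3:** In the setting of Section II, let $a,b\ge2$ be integers. Put $m=(a-1)(b-1)$ and
$$\Delta_{a,b}=\Lambda(\kappa_1,m\kappa_2,m\kappa_3)-\kappa_1-(m+b)\kappa_2-(m+a)\kappa_3 ,$$
where $\Lambda$ is taken in three variables. Then
$$\underline R(\mathcal S_f)\ge(1-\eta)\Big\{r(\kappa_1+\kappa_2+\kappa_3)+\Big\lfloor\frac r{ab+1}\Big\rfloor\Delta_{a,b}\Big\}.$$

**Corollary 1:** Let $W=3$, $\kappa=(\rho,1,1)$, $\rho\ge8$ and $r\ge3\rho$. Then $\Gamma_{svd}=\rho+2$, and
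$$\underline R(\mathcal S_f)>\overline R(\mathcal S_{fsvd}).$$
This holds for every $\alpha$ in the unquantized model. In the quantized model it holds for all $\alpha$ below a threshold that depends only on $\rho$ and the $f_l$.

Let $r\to\infty$ and then $\rho\to\infty$, after first letting $\alpha\to0$ in the quantized model. The gap divided by $r$ tends to
$$\gamma=\max_{x\ge0}\{\Lambda(x,1,1)-x-2\}\ge\tfrac{19}{15}.$$

Numerically, $\gamma\approx1.56$. For size $9n\times n\times n$ and rank $17$, the unquantized constant is exactly $187$ for SVD-tensors and at least $190.4$ for general tensors. By continuity of $\Lambda$, a strict gap persists at every order $W>3$ when $\kappa_4,\dots,\kappa_W$ are small.

### B. Origin of the Gap

All our lower bounds come from a strong block $\mathcal A$ placed next to an undetectable block $\mathcal H$. The following lemma and Theorems 1 and 2 are proved in the Appendix.

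**Lemma 1:** Let $\mathcal S$ be one of the three classes, and let $3\le W'\le W$. Let $\mathcal A$ have size $s_1\times\cdots\times s_{W'}$ and matricizations of full row rank. Let $\mathcal H$ be balanced of size $h_1\times\cdots\times h_{W'}$. Either block may be absent. Suppose that every $t\mathcal A\oplus\lambda\mathcal H$ with $t,\lambda>0$ is a limit of tensors satisfying the structural condition of $\mathcal S$ (SVD, CP or multilinear rank at most $r$). Then
$$\underline R(\mathcal S)\ge(1-\eta)\Big\{\sum_{w\le W'}s_w\kappa_w+\Lambda(h_1\kappa_1,\dots,h_{W'}\kappa_{W'})\Big\}.$$

The border rank of a tensor is the least $r$ for which it is a limit of tensors of CP rank at most $r$. If the border ranks of $\mathcal A$ and $\mathcal H$ sum to at most $r$, the expression in braces is at most $r\Gamma_{svd}$. To obtain a gap for $\mathcal S_f$ from the lemma, we need border rank to fail to be additive.

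*Proof of Theorem 3:* We use Schönhage's example [2]. Take orthonormal bases $\{z_0,z_{ij}\}$, $\{x_i,u_{ij}\}$ and $\{y_j,v_{ij}\}$ in the three modes. The vectors $z_{ij},x_i,y_j$ have indices $i\le a$, $j\le b$. The vectors $u_{ij},v_{ij}$ have indices $i<a$, $j<b$. Put
$$\mathcal A=\sum_{i\le a,\,j\le b}z_{ij}\circ x_i\circ y_j,\qquad \mathcal H=\sum_{i<a,\,j<b}z_0\circ u_{ij}\circ v_{ij}.$$
These tensors are balanced, of sizes $ab\times a\times b$ and $1\times m\times m$.

Extend the arrays by $u_{ib}=0$, $u_{aj}=-\sum_{i<a}u_{ij}$, $v_{aj}=0$ and $v_{ib}=-\sum_{j<b}v_{ij}$. Then $\sum_iu_{ij}=0$ and $\sum_jv_{ij}=0$, so
$$\sum_{i\le a,\,j\le b}(\lambda z_0+\delta^2tz_{ij})\circ(x_i+\delta u_{ij})\circ(y_j+\delta v_{ij})-\lambda z_0\circ\sum_ix_i\circ\sum_jy_j=\delta^2(t\mathcal A\oplus\lambda\mathcal H)+O(\delta^3).$$
Hence $t\mathcal A\oplus\lambda\mathcal H$ has border rank at most $ab+1$.

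Take $\lfloor r/(ab+1)\rfloor$ copies, and use the remaining rank for diagonal entries in the strong block. In Lemma 1, each diagonal entry contributes $\kappa_1+\kappa_2+\kappa_3$. Each copy contributes
$$ab\kappa_1+a\kappa_2+b\kappa_3+\Lambda(\kappa_1,m\kappa_2,m\kappa_3)=(ab+1)(\kappa_1+\kappa_2+\kappa_3)+\Delta_{a,b}.\qquad\blacksquare$$

*Proof of Corollary 1:* The point $q=(2/5,3/4,3/4)$ gives $\Lambda(x,1,1)\le x/2+6$. Therefore $\Gamma_{svd}=\rho+2$ for $\rho\ge8$.

The function $\Lambda$ is superadditive, and $\Lambda(0,1,1)\ge1$ because $\phi(t)\ge t^2/2$. With (3) and $m=(a-1)^2$, this yields
$$\Delta_{a,a}\ge\tfrac{34}{15}\min(\rho,m)-\max(\rho,m)-2a.$$
Choose $a=4$ for $8\le\rho\le12$, $a=5$ for $12<\rho<16$, and $a=\lfloor\sqrt\rho\rfloor+1$ for $\rho\ge16$. The right side is positive in each case. In the last case it is at least $(19a^2-98a+34)/15$ with $a\ge5$.

Also $a^2+1\le3\rho\le r$, so $\lfloor r/(a^2+1)\rfloor\ge r/(2a^2+2)$. Theorems 2 and 3 now give the strict gap once $\eta$ is small in terms of $\rho$.

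The same bounds on $\Lambda$ show that $\gamma\ge19/15$ and that $\gamma$ is attained at some $x^*$. Since $\Lambda(0,1,1)=1$, we have $x^*>0$. In (2) we may take $x_2=x_3$ by concavity and symmetry, and homogeneity then gives $\Gamma\le\rho+2+\gamma$. Conversely, as $\rho\to\infty$, choose $a$ with $\rho/m\to x^*$. Then $\Delta_{a,a}/(a^2+1)\to\gamma$. Theorems 1–3 give the limit. $\blacksquare$

## IV. Conclusion

SVD-tensors can reach a lower error than general tensors, as suggested in [1]. At fixed rank, and with small entries in the quantized case, the advantage is a constant factor that depends on the aspect ratios.

We have not determined the CP constant when $\Gamma>\Gamma_{svd}$, apart from the bounds above and the limit in Corollary 1. Our estimators are not computationally efficient. Large entry bounds under quantization, and unknown boundaries, are not covered.

## Appendix

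### A. Reduction to Gaussian Noise

Let $\mathcal G$ have independent standard Gaussian entries. For a random $\mathcal X$, let $I(\beta)$ and $\mathrm{mmse}(\beta)$ be the mutual information and the Bayes squared error for the observation $\sqrt\beta\mathcal X+\mathcal G$. Then $I'=\mathrm{mmse}/2$ is nonincreasing [15]. Independent observations at levels $\beta_1,\beta_2$ are equivalent to one at level $\beta_1+\beta_2$.

For any coupling of two signals,
$$|I(\mathcal X;\mathcal X+\mathcal G)-I(\mathcal X';\mathcal X'+\mathcal G)|\le\max(\|\mathcal X\|_{L^2},\|\mathcal X'\|_{L^2})\,\|\mathcal X-\mathcal X'\|_{L^2}.\tag{4}$$
Indeed, along the segment $\mathcal X_s$ between them, the derivative of the information is $\mathbb E\langle\mathcal X_s-\mathbb E[\mathcal X_s\mid\mathcal X_s+\mathcal G],\mathcal X'-\mathcal X\rangle$.

**Lemma 2:** For small $\alpha$ and any prior on $[-\alpha,\alpha]^N$, the Bayes error $\mathrm{mmse}_Q$ in the quantized model satisfies
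$$(1-C\sqrt\alpha)\,\mathrm{mmse}\big((1+C\sqrt\alpha)pJ\big)\le\mathrm{mmse}_Q\le(1+C\sqrt\alpha)\,\mathrm{mmse}\big((1-C\sqrt\alpha)pJ\big),$$
where $C$ depends only on the $f_l$.

*Proof:* Let $x\in[-\alpha,\alpha]$ be random with variance $v$. Expanding the relative entropy shows that its quantized value carries information
$$(1+O(\alpha))\sum_l\frac{\operatorname{Var}f_l(x)}{2f_l(0)}=(1+O(\alpha))\frac{Jv}2.\tag{5}$$
For a Gaussian observation $y$ at level $\beta\le2J$, Cauchy–Schwarz and convexity of the $\chi^2$-divergence give $\operatorname{Var}\mathbb E[x\mid y]\le v(e^{4\beta\alpha^2}-1)$. Hence $y$ carries information $(1+O(\alpha))\beta v/2$.

Let $\mathcal Q^p$ be the quantized data, and let $\mathcal Y_s$ be an additional Gaussian observation at level $s\ge0$. Replace the quantized entries by Gaussian ones, one at a time, and apply the scalar estimates conditionally on all other data. For some $\delta=O(\alpha)$, the chain rule gives
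$$I((1-\delta)pJ+s)\le I(\mathcal X;\mathcal Q^p,\mathcal Y_s)\le I((1+\delta)pJ+s).\tag{6}$$
Put $\beta=pJ$ and $s=\sqrt\delta\beta$. Then
$$\tfrac s2\,\mathrm{mmse}_Q\ge I(\mathcal X;\mathcal Y_s\mid\mathcal Q^p)\ge\tfrac{s-2\delta\beta}2\,\mathrm{mmse}(\beta+s),$$
which is the lower bound.

For $p'\le p$, the derivative of $I(\mathcal X;\mathcal Q^{p'})$ in $p'$ is $\sum_iI(\mathcal X_i;\mathcal Q_i\mid\mathcal Q^{p'}_{-i})$, where $-i$ omits entry $i$. This is the identity behind the area theorem of coding theory. By (5), the derivative is at least $(1-\delta)J\,\mathrm{mmse}_Q/2$. Integrating over $[(1-\sqrt\delta)p,p]$ and using (6) gives
$$(1-\delta)\sqrt\delta\,\mathrm{mmse}_Q\le(\sqrt\delta+2\delta)\,\mathrm{mmse}((1-2\sqrt\delta)\beta).\qquad\blacksquare$$

By the minimax theorem, the quantized minimax risk is the supremum of the Bayes risks. After rescaling, it therefore suffices to treat $\mathcal Y=\mathcal X+\mathcal G$ with $\eta=0$. For upper bounds, we replace the entry bound by the weaker condition $\|\mathcal X\|\le n^W$. For lower bounds, we use priors with $\|\mathcal X\|_\infty=o(\sqrt p)$.

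### B. The Mutual Information of a Core

Fix a core $\mathcal C\in\bigotimes_w\mathbb R^{k_w+d_w}$. Let $\mathbf U_w$ be independent, uniformly distributed $(n_w-k_w)\times d_w$ matrices with orthonormal columns. Consider the prior
$$\mathcal X=\sqrt n\,\Big(\bigotimes_w(\mathbf I_{k_w}\oplus\mathbf U_w)\Big)\mathcal C.\tag{7}$$
We call the first $k_w$ coordinates of mode $w$ *known*, and the others *unknown*. For $0\preceq\mathbf Q_w\prec\mathbf I_{d_w}$, put
$$E(\mathbf Q)=\|\mathcal C\|^2-\Big\langle\mathcal C,\bigotimes_w(\mathbf I_{k_w}\oplus\mathbf Q_w)\,\mathcal C\Big\rangle,\qquad i_{\mathcal C}(\beta)=\min_{\mathbf Q}\Big\{\beta E(\mathbf Q)+\sum_w\kappa_w\operatorname{tr}\phi(\mathbf Q_w)\Big\}.$$

**Lemma 3:** Under (7), $2I(\beta)/n\to i_{\mathcal C}(\beta)$, uniformly for $\mathcal C$ in bounded sets. The limit is continuous in $\mathcal C$.

*Proof:* We use the following case of [11, Theorem 1.1]. Let $\mathbf V\in\mathbb R^{\nu\times\ell}$ be random with $\|\mathbf V\|^2\le\nu\ell$, and fix $A\in(\mathbb R^\ell)^{\otimes W}$. For $t\ge0$ and $h\succeq0$, observe $\sqrt{2t\nu^{1-W}}\,\mathbf V^{\otimes W}A$ and $\mathbf V\sqrt{2h}$ in independent standard Gaussian noise. Let $\nu F_\nu(t,h)$ be the log-likelihood ratio of these data against pure noise. Suppose that, as $\nu\to\infty$,

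- $\mathbb EF_\nu(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$;
- $\mathbb E\sup|F_\nu-\mathbb EF_\nu|^2\to0$ on each compact set of $(t,h)$.

Then
$$\mathbb EF_\nu(t,0)\to\sup_{q\succeq0}\inf_{h\succeq0}\{\psi(h)-\langle q,h\rangle+t\langle A,q^{\otimes W}A\rangle\}.\tag{8}$$

Take $\nu=\sum_wn_w$ and $\mathbf V=\sqrt\nu\bigoplus_w(\mathbf I_{k_w}\oplus\mathbf U_w)$. Let $A$ be $\mathcal C$ with its $w$-th mode placed in the $w$-th block. Note that $\nu\,\mathbb EF_\nu$ is half the signal energy minus the mutual information.

The polar decomposition couples $\sqrt{n_w}\mathbf U_w$ to a standard Gaussian matrix with $L^2$ error $O(1)$. By (4), the first hypothesis holds with
$$\psi(h)=\operatorname{tr}h-\tfrac12\sum_w\tau_w\log\det(\mathbf I+2h_w/\tau_w).$$
Here $\tau_w=\kappa_w/|\kappa|$, and $h_w$ is the principal block of $h$ on the unknown coordinates of mode $w$.

For the second hypothesis, $F_\nu$ is $O(\nu^{-1/2})$-Lipschitz in the noise. Its conditional mean given $\mathbf V$ is constant by rotation invariance. Thus $\operatorname{Var}F_\nu=O(1/\nu)$. The noise arrays have spectral norms $O(\sqrt\nu)$ in $L^2$, so on compact sets $F_\nu$ has an $L^2$-bounded Lipschitz constant in $(\sqrt t,\sqrt h)$. A finite net gives the uniform statement.

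For matrices of the form $q'=\bigoplus_w(\mathbf I_{k_w}\oplus\mathbf Q_w)$, put $\chi(q')=\frac12\sum_w\tau_w\operatorname{tr}\phi(\mathbf Q_w)$. Direct maximization shows that $\psi(h)=\max_{q'}\{\langle q',h\rangle-\chi(q')\}$. Convex duality then gives
$$\inf_{h\succeq0}\{\psi(h)-\langle q,h\rangle\}=-\inf\{\chi(q'):q'\succeq q\}.$$
Since $\langle A,q^{\otimes W}A\rangle$ is nondecreasing in $q\succeq0$, the limit in (8) is $\max_{q'}\{t\langle A,q'^{\otimes W}A\rangle-\chi(q')\}$. Taking $t=\beta/(2|\kappa|)$ gives the formula. Inequality (4) accounts for $\nu/n\to|\kappa|$, and also gives uniformity and continuity. $\blacksquare$

We record two properties of a minimizer $\mathbf Q$ at level $\beta$. First, for every $\beta'>0$,
$$i_{\mathcal C}(\beta')\le i_{\mathcal C}(\beta)+(\beta'-\beta)E(\mathbf Q).\tag{9}$$

Second, rotate the core so that each $\mathbf Q_w$ is diagonal. For a coordinate $v$ of mode $w$, let $q_v$ be its diagonal entry, with $q_v=1$ if $v$ is known, and put $\kappa_v=\kappa_w$. An index $e$ of the core consists of one coordinate from each mode. Put $P_e=\prod_{v\in e}q_v$. Then
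$$E(\mathbf Q)=\sum_e\mathcal C_e^2(1-P_e),\qquad \beta\sum_{e\ni v}\mathcal C_e^2P_e=\frac{\kappa_vq_v^2}{1-q_v}\quad(v\text{ unknown}).\tag{10}$$
The second identity is stationarity in $q_v$, and is trivial when $q_v=0$.

### C. The Worst Core

Let $\theta(t)=(1-t)\phi(t)/t^2=\frac12-\sum_{k\ge1}\frac{t^k}{(k+1)(k+2)}$. It decreases from $1/2$ to $0$ on $[0,1]$.

**Lemma 4:** Let $q\in(0,1]^W$ satisfy $\sum_w\theta(q_w)\le1$, and put $x_w=(1-q_w)/q_w^2$. Then
$$\frac1{q_1\cdots q_W}-1\le\max\{\Lambda(x),|x|\}.$$

*Proof:* By continuity, assume all $q_w<1$. For $s>0$, define $q_w(s)\in(0,1)$ by $x_wq_w(s)^2/(1-q_w(s))=s$. Put $P(s)=\prod_wq_w(s)$ and $M(s)=s(1/P(s)-1)$. We must bound $M(1)$.

As $s\to\infty$, $M(s)\to|x|$. Since $W/2>1$, there is $s_0\in(0,1]$ with $\sum_w\theta(q_w(s_0))=1$. At $s_0$, both $\sum_wx_w\phi(q_w)$ and each $x_wq_w\phi'(q_w)$ equal $s_0$. Hence $q(s_0)$ is a critical point of $\sum_wx_wg_w$, and it is a minimizer by convexity in $\log q$. Therefore $M(s_0)\le s_0/P(s_0)=\Lambda(x)$.

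It remains to exclude an interior local maximum of $M$. Put $u_w=(1-q_w(s))/(2-q_w(s))\in(0,\frac12)$ and $U=\sum_wu_w$. Then
$$q_w=\frac{1-2u_w}{1-u_w},\qquad\frac{d\log q_w}{d\log s}=u_w,\qquad\frac{du_w}{d\log s}=-u_w(1-u_w)(1-2u_w).$$
It follows that
$$M'=\frac{1-U}P-1,\qquad sPM''=U^2-\sum_w(3u_w^2-2u_w^3).$$

Suppose $M'=0$ and $M''\le0$, and let $z=\sum_wu_w^2/U\in(0,\frac12)$. Jensen's inequality with weights $u_w/U$ gives $U\le3z-2z^2$. The function $u^{-1}\log\frac{1-u}{1-2u}$ has positive Taylor coefficients, so it is convex. A second use of Jensen's inequality gives
$$\frac1z\log\frac{1-z}{1-2z}\le\frac{-\log P}U=\frac{-\log(1-U)}U\le\frac{-\log[(1-z)(1-2z)]}{3z-2z^2}.$$
This rearranges to $(2-z)\log(1-z)-(1-z)\log(1-2z)\le0$. But the left side equals
$$\sum_{k\ge3}\frac{(2^{k-1}-1)(k-2)}{k(k-1)}z^k>0.\qquad\blacksquare$$

**Lemma 5:** Let $0<\epsilon<1$.

(i) If all $d_w\le r$, then $i_{\mathcal C}(1)-i_{\mathcal C}(1-\epsilon)\le\frac\epsilon{1-\epsilon}r\Gamma$.

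(ii) If all $k_w=0$ and $\mathcal C$ is diagonal of side $d$, the same holds with $d\,\Gamma_{svd}$ in place of $r\Gamma$.

*Proof:* By (9) and scaling of the core, it suffices to bound $E(\mathbf Q)$ for some minimizer at $\beta=1$.

(i) Since $W\ge3$ and $\phi(t)\ge t^2/2$, $\max_wg_w$ tends to infinity at the boundary of the cube. Thus the infimum in (1) is attained at some $c$. If $x$ attains (2), then $(x,c)$ is a saddle point, and $c$ minimizes $\sum_wx_wg_w$. We have $x\ne0$ because $\Gamma>|\kappa|$. Stationarity gives
$$\frac{x_wc_w^2}{1-c_w}=\sum_{w'}x_{w'}\phi(c_{w'})>0\quad\text{for all }w,$$
and hence $\sum_w\theta(c_w)=1$.

Put $\mu_w=\max\{1,g_w(c)\}$ and $P_c=\prod_wc_w$, so that $\Gamma=\sum_w\kappa_w\mu_w$. For a coordinate $v$ of mode $w$, set
$$q_v'=\max(q_v,c_w),\qquad b_v=\mu_w(1-q_v')/q_v'^2 .$$
Note that $b_v=0$ for known $v$. Let $P_e'=\prod_{v\in e}q_v'\ge P_c$.

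For every $y\ge0$ we have $\max\{\Lambda(y),|y|\}\le\sum_w\mu_wy_w$. Lemma 4 therefore gives $1/P_e'-1\le\sum_{v\in e}b_v$, and so
$$1-P_e=\frac{P_e'-P_e}{P_e'}+P_e\Big(\frac1{P_e'}-1\Big)\le\frac{P_e'-P_e}{P_c}+P_e\sum_{v\in e}b_v .$$
Multiply by $\mathcal C_e^2$ and sum over $e$. Bound the first term by comparing the minimizer $q$ with $q'$, and the second by (10). We obtain
$$E(\mathbf Q)\le\sum_{v\text{ unknown}}\kappa_v\Big[\frac{\phi(q_v')-\phi(q_v)}{P_c}+\frac{b_vq_v^2}{1-q_v}\Big].$$

If $q_v\ge c_w$, the bracket equals $\mu_w$. Otherwise let $y=\phi(q_v)/\phi(c_w)$. The first term is at most $\mu_w(1-y)$, and the second equals $\mu_wy\,\theta(c_w)/\theta(q_v)\le\mu_wy$. Thus $E(\mathbf Q)\le r\Gamma$.

(ii) We may take the diagonal entries to be $\zeta_1\ge\cdots\ge\zeta_d\ge0$. For orthogonal projections $\Pi_w$, Ky Fan's inequality in the mode of smallest rank gives
$$\Big\langle\mathcal C,\bigotimes_w\Pi_w\,\mathcal C\Big\rangle\le\sum_{j\le\min_w\operatorname{rank}\Pi_w}\zeta_j^2 .$$
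Equality holds for projections onto initial coordinates. Write each $\mathbf Q_w$ as a nonnegative combination of its nested spectral projections. It follows that some minimizer is diagonal in the original basis, so the problem splits into $d$ scalar problems.

Consider a scalar core $\zeta$ with minimizer $q$, and let $P=\prod_wq_w$. If $P=0$, then $q=0$, and minimality gives $E=\zeta^2\le\Lambda(\kappa)$. Otherwise put $s=\zeta^2P$. By (10), $(1-q_w)/q_w^2=\kappa_w/s$. Comparison with $q=0$ gives $s\ge\sum_w\kappa_w\phi(q_w)=s\sum_w\theta(q_w)$. Lemma 4 now gives $E=s(1/P-1)\le\Gamma_{svd}$. $\blacksquare$

### D. Upper Bounds in Theorems 1 and 2

The next lemma handles an unknown core. It combines the averaging of Bayes rules [16] with the mismatched estimation identity [17].

**Lemma 6:** Let $\mathbb G$ be a compact group of orthogonal maps of the tensor space, and let $L$ be a subspace of bounded dimension. Let $1\le B\le n^{O(1)}$ and $0<\epsilon<1$. Write $I_{\mathcal X}$ for the mutual information of the uniform prior on the orbit $\mathbb G\mathcal X$. There is an estimator based on $\mathcal Z+\mathcal G$ such that
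$$\mathbb E\|\hat{\mathcal Z}-\mathcal Z\|^2\le\frac2\epsilon\Big[I_{\mathcal X}(1)-I_{\mathcal X}(1-\epsilon)+O\big(\log n+B\|\mathcal Z-\mathcal X\|\big)\Big]$$
whenever $\mathcal X\in\mathbb GL$, $\|\mathcal X\|\le B$ and $\|\mathcal Z-\mathcal X\|\le B$.

*Proof:* Let $\pi$ be the law of $gc$, where $g$ is uniform in $\mathbb G$ and $c$ is independently uniform in the ball of radius $B+1$ in $L$. The relative entropy between the observation of $\mathcal Z$ at level $\beta$ and the $\pi$-mixture is
$$D_\beta(\mathcal Z)=-\mathbb E\log\int e^{\sqrt\beta\langle\mathcal G,x-\mathcal Z\rangle-\beta\|x-\mathcal Z\|^2/2}\,d\pi(x).$$
Let $m_\beta$ be the $\pi$-posterior mean at level $\beta$. For $\beta\le1$, it can be computed by adding noise to the data. Gaussian integration by parts gives $\partial_\beta D_\beta=\frac12\mathbb E\|m_\beta-\mathcal Z\|^2$. Hence the average of $m_\beta$ over $[1-\epsilon,1]$ has risk at most $\frac2\epsilon(D_1-D_{1-\epsilon})(\mathcal Z)$.

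On the ball of radius $2B$ we have $\|\nabla D_\beta\|\le4B$. It remains to show that $D_\beta(\mathcal X)=I_{\mathcal X}(\beta)+O(\log n)$. The function $D_\beta$ is constant on the orbit, and its average there is at least $I_{\mathcal X}(\beta)$. For the reverse bound, take $\mathcal X\in L$ and restrict $c$ to distance $(B+\sqrt N)^{-1}$ from $\mathcal X$. This set has mass $n^{-O(1)}$. Replacing $c$ by $\mathcal X$ on it changes the exponent by at most $(\|\mathcal G\|+2B+1)/(B+\sqrt N)$, which has bounded mean. $\blacksquare$

*A preliminary estimate:* Split the data into independent observations $\mathcal Y'$ and $\mathcal Y''$ at levels $\epsilon$ and $1-\epsilon$. Let $\tilde{\mathcal X}$ be the least squares estimate from $\mathcal Y'$ among tensors of multilinear rank at most $r$.

As in [1], its error is controlled by the spectral norm of the noise $\mathcal G'$. The difference $\tilde{\mathcal X}-\mathcal X$ has multilinear rank at most $2r$, so
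$$\|\tilde{\mathcal X}-\mathcal X\|\le2\epsilon^{-1/2}(2r)^{W/2}\|\mathcal G'\|_{op}=O(\sqrt n)$$
with probability at least $1-e^{-n}$, by a standard net bound. We condition on $\mathcal Y'$ in this event. The complement contributes $o(1)$ once the final estimate is projected onto the ball of radius $n^W$.

*Proof of the upper bound in Theorem 1:* Choose $r$-dimensional spaces $V_w$ containing the column spaces of $\tilde{\mathbf X}_{(w)}$, and $r$-dimensional spaces $V_w'\perp V_w$. Let $\mathbb G$ consist of the modewise orthogonal maps that fix each $V_w$ pointwise, and let $L=\bigotimes_w(V_w\oplus V_w')$.

Then $\mathcal X-\tilde{\mathcal X}\in\mathbb GL$. Its orbit prior is (7), with $k_w=d_w=r$ and a bounded core. Apply Lemma 6 to $\mathcal Y''-\sqrt{1-\epsilon}\,\tilde{\mathcal X}$. By Lemmas 3 and 5(i), the resulting risk for $\mathcal X$ is at most $(1-\epsilon)^{-2}r\Gamma n+o(n)$, uniformly in $\mathcal X$. Let $\epsilon\to0$. $\blacksquare$

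*Proof of the upper bound in Theorem 2:* Apply Lemma 6 with all modewise orthogonal maps, the space $L$ of diagonal tensors of side $r$, and $B=n^W$. The risk is at most the Bayes risk of the orbit at level $1-\epsilon$, plus $O(\log n)$. We may therefore assume that the singular values are known.

Pass to a subsequence on which each $\zeta_j/\sqrt n$ converges in $[0,\infty]$. Write $\mathcal X=\mathcal X^1+\mathcal X^2$, where $\mathcal X^1$ contains the $k$ terms with infinite limit. Then $\|\mathcal X^2\|$ and $\|\tilde{\mathcal X}-\mathcal X^1\|$ are $O(\sqrt n)$.

Let $\mathbf P_w,\mathbf R_w$ project onto the column and row spaces of $\mathbf X^1_{(w)}$. Let $\tilde{\mathbf P}_w,\tilde{\mathbf R}_w$ project onto the top $k$ left and right singular vectors of $\tilde{\mathbf X}_{(w)}$. By Wedin's theorem, the corresponding projections differ by $o(1)$. By the Eckart–Young theorem,
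$$\|\tilde{\mathbf P}_w^\perp\mathbf X^1_{(w)}\|\le2\|\tilde{\mathcal X}-\mathcal X^1\|=O(\sqrt n).\tag{11}$$

For a set $S$ of modes, let $\Pi_S$ apply $\tilde{\mathbf P}_w^\perp$ in the modes of $S$ and $\tilde{\mathbf P}_w$ in the others. Define
$$T=\operatorname{range}\Pi_\emptyset+\sum_w\{\Pi_{\{w\}}\mathcal Z:\mathbf Z_{(w)}=\mathbf Z_{(w)}\tilde{\mathbf R}_w\}.$$
Then $\dim T\le k^W+k\sum_wn_w$, and we have three estimates.

- If $S$ has at least two elements, then $\|\Pi_S\mathcal X^1\|=o(\sqrt n)$. Use (11) in one mode of $S$ and $\tilde{\mathbf P}_w^\perp\mathbf P_w=o(1)$ in another.
- The tensor $\Pi_{\{w\}}\mathcal X^1$ is within $o(\sqrt n)$ of $T$. This follows from (11) and $\mathbf X^1_{(w)}=\mathbf X^1_{(w)}\mathbf R_w$.
- The projection of $\mathcal X^2$ onto $T$ has norm $o(\sqrt n)$, because $\mathbf P_w\mathbf X^2_{(w)}=0$ for every $w$.

Thus the projection of $\mathcal X$ onto $T^\perp$ is within $o(\sqrt n)$ of $\mathcal X^2$.

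Estimate the component in $T$ by projecting and rescaling $\mathcal Y''$. For the other component, replace the $T$-part of $\mathcal Y''$ by fresh noise, apply Lemma 6 for diagonal cores of side $r-k$ with $B=O(\sqrt n)$, then rescale and project onto $T^\perp$. By Lemmas 3 and 5(ii), the total risk is at most
$$(1-\epsilon)^{-2}\big(k|\kappa|+(r-k)\Gamma_{svd}\big)n+o(n).$$
Since $|\kappa|\le\Gamma_{svd}$, letting $\epsilon\to0$ proves the bound. $\blacksquare$

### E. Lower Bounds

*Proof of Lemma 1:* First let $W'=W$, and take all $k_w=0$. Put $x_w=h_w\kappa_w$. Fix $\epsilon>0$ and scale $\mathcal H$ so that $(1+\epsilon)\|\mathcal H\|^2=\Lambda(x)$. Below, $\beta\in\{1,1+\epsilon\}$.

*The undetectable block.* Diagonalize any feasible $\mathbf Q$ for the core $\mathcal H$, and draw $e$ with probability $\mathcal H_e^2/\|\mathcal H\|^2$. Each coordinate of $e$ is uniform, because $\mathcal H$ remains balanced after rotation. The definition of $\Lambda$ gives
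$$\Lambda(x)\,\mathbb EP_e\le\sum_w\kappa_w\operatorname{tr}\phi(\mathbf Q_w).$$
So $\mathbf Q=0$ is a minimizer, and $i_{\mathcal H}(\beta)=\beta\|\mathcal H\|^2$.

*Decoupling.* Let $\mathcal C=t\mathcal A\oplus\mathcal H$ with $t\to\infty$. Testing $\mathbf Q_w=(1-t^{-2})\mathbf I$ gives $i_{\mathcal C}(\beta)=O(\log t)$. For every $w$,
$$E(\mathbf Q)\ge\operatorname{tr}\big[(\mathbf I-\mathbf Q_w)\mathbf C_{(w)}\mathbf C_{(w)}^T\big].$$
Since $\mathbf A_{(w)}$ has full row rank, the $\mathcal A$-block of $\mathbf I-\mathbf Q_w$ at a minimizer is $O(t^{-2}\log t)$. As $0\preceq\mathbf I-\mathbf Q_w\preceq\mathbf I$, its off-diagonal block is $O(t^{-1}\sqrt{\log t})$.

The cross term between $t\mathcal A$ and $\mathcal H$ in $E(\mathbf Q)$ is therefore $O(t^{1-W}\log^{W/2}t)=o(1)$. Deleting the off-diagonal blocks cannot increase $\operatorname{tr}\phi(\mathbf Q_w)$, by convexity. Hence
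$$i_{\mathcal C}(\beta)=i_{t\mathcal A}(\beta)+i_{\mathcal H}(\beta)+o(1).$$

*The strong block.* For the core $t\mathcal A$ alone, the same argument gives $q_v\to1$. Using $1-P_e\ge P_e\sum_{v\in e}(1/q_v-1)$ in (10), we get
$$\beta E(\mathbf Q)\ge\sum_v\kappa_vq_v\to\sum_ws_w\kappa_w .$$
Apply (9) to $t\mathcal A$ with $\beta=1+\epsilon$ and $\beta'=1$. Together, the three steps give
$$\frac{i_{\mathcal C}(1+\epsilon)-i_{\mathcal C}(1)}\epsilon\ge\frac{\sum_ws_w\kappa_w+\Lambda(x)}{1+\epsilon}-o(1).\tag{12}$$

*The prior.* Fix a large $t$. By continuity, we may replace $\mathcal C$ by a fixed core satisfying the structural condition of $\mathcal S$, with an arbitrarily small loss in (12). By Lemma 3, the left side of (12) bounds $\liminf\mathrm{mmse}(1)/n$ from below under the prior (7).

With probability tending to one, all entries of the $\mathbf U_w$ are $O(\sqrt{\log n/n})$. Then
$$\|\mathcal X\|_\infty^2=O(n\log^Wn/N)=o(p).$$
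Conditioning on this event changes the Bayes risk by $o(n)$, since $\|\mathcal X\|^2=O(n)$. Let $t\to\infty$ and then $\epsilon\to0$.

If $W'<W$, multiply the order-$W'$ prior by constant unit vectors in the remaining modes. This preserves the structural condition, the Gaussian Bayes risk and the displayed entry bound. $\blacksquare$

*Proof of the lower bound in Theorem 2:* Apply Lemma 1 to the diagonal tensor with $r$ unit entries, once as $\mathcal A$ and once as $\mathcal H$. This gives $r|\kappa|$ and $r\Lambda(\kappa)$. $\blacksquare$

*Proof of the lower bound in Theorem 1:* Place an identity matrix of side $b_{ww'}$ between each pair of modes $\{w,w'\}$, and take the tensor product. The result is balanced, with side $\prod_{w'\ne w}b_{ww'}$ in mode $w$.

Given $y\in(0,1)^W$, choose positive numbers $t_{ww'}=t_{w'w}$ with $\prod_{w'\ne w}t_{ww'}=y_w$. This is possible because $W\ge3$. With $b_{ww'}=\lfloor t_{ww'}r^{1/(W-1)}\rfloor$, the sides are at most $y_wr$ and asymptotic to $y_wr$ as $r\to\infty$.

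Construct $\mathcal H$ in this way from $y$, and $\mathcal A$ from $(1-y_w)_w$. Their direct sum has multilinear rank at most $r$. Lemma 1 gives
$$\liminf_{r\to\infty}\frac{\underline R(\mathcal S_{ml})}r\ge(1-\eta)\Big\{\sum_w(1-y_w)\kappa_w+\Lambda(y_1\kappa_1,\dots,y_W\kappa_W)\Big\}.$$
By (2), the supremum of the expression in braces is $\Gamma$. $\blacksquare$
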